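# Minimax Rates and Model Selection for Inverse Reinforcement Learning with Arbitrary Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a reward model for inverse reinforcement learning (IRL) requires knowing how many demonstrations each candidate model needs. This paper answers that question for every class of bounded rewards, up to logarithmic factors. Given $M$ trajectories of an optimal expert, the minimax loss of return over environment distributions is determined by
$$\psi_M(\mathcal F)=\sup_{\alpha>0}\ \alpha\min\{1,\mathrm{fat}_\alpha(\mathcal F)/M\},$$
where $\mathrm{fat}_\alpha$ is the fat-shattering dimension of the reward class. The dynamics are known and may be stochastic, the distribution of environments is unknown, and no model of the expert's policy is assumed. For normalized returns, the bound is independent of the horizon and of the numbers of states and actions. A single structural risk minimization (SRM) scheme attains this rate over any countable family of classes and satisfies an oracle inequality under misspecification. When an arbitrary expert must be matched under all rewards at once, the Rademacher complexity gives the minimax rate instead. Finally, a learner that selects one reward from the class and optimizes it can fail even in dimension one.

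## I. Introduction

Learning from demonstration replaces the design of a controller by examples of good behavior. Behavior cloning does so through a model of the expert's policy. IRL uses a model of the reward, which is often simpler and remains meaningful when the initial state or the dynamics change. The reward model must still be chosen. A small class may miss the true objective, while a large class needs more data.

Qu, He, Duan and Chen [1] formulated this choice as an SRM problem with a Rademacher penalty. Their guarantee concerns a policy-gradient surrogate and requires a differentiable model of the expert's policy. It leaves open whether the complexity of the reward class alone controls the *return* of the learned policy, and which measure of complexity is the right one.

Answers are known in special cases. Apprenticeship learning [2], [3] gives $M^{-1/2}$ rates for finitely many features. For optimal experts in one-step problems, Joshi et al. [4] obtain $\log|\mathcal F|/M$ for finite classes, and Dewasurendra [5] extends their online approach to infinite classes by hedging over several scales. For Euclidean linear rewards in dimension $q$, the optimal one-step regret is of order $\sqrt q$ [6], [7]. These online guarantees cannot extend to all classes of small statistical complexity, since even thresholds are not learnable online. Under stochastic dynamics, fast rates are known for tabular models [8], for entropy-regularized IRL with linear rewards in KL divergence [9], and for behavior cloning with a small policy class [10]. Hanneke et al. [11] characterize one-step learnability on a fixed instance space when the number of correct answers is bounded.

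The general problem has two difficulties. First, the learner may produce trajectories unlike the expert's, and rewards that agree on the demonstration may disagree there. Second, the optimal policies and value functions of a very simple reward class can form arbitrarily complex classes, so uniform convergence over them is unavailable. Our main contributions are as follows.

- We give an SRM scheme whose loss of return is bounded by the best trade-off between the approximation error and $\psi_M(\mathcal F_j)$ over arbitrary classes $\mathcal F_j$. It also adapts to the unknown suboptimality of the expert (Theorem 1).
- For arbitrary experts, we give a scheme whose loss is bounded by the Rademacher complexity, with high probability and for all rewards simultaneously (Theorem 2).
- We prove that both rates are minimax optimal for every reward class, up to logarithmic factors and additive terms of order $1/M$ and $1/\sqrt M$, respectively. A class is therefore learnable over all environments exactly when its fat-shattering dimension is finite at every scale (Theorem 3).

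The analysis uses leave-one-out prediction [12], information-theoretic Bayesian analysis with minimax duality [13], [14], and chaining of mutual information [15].

Section II states the problem. Section III presents the SRM schemes, Section IV establishes their optimality, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries and Problem of Interest

Throughout, $M\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

### A. IRL with an Unknown Reward Model

A reward is a function $r:\mathcal Z\to[0,1]$ on an arbitrary set $\mathcal Z$, such as the set of state-action pairs.

An *environment* $x$ is a finite rooted tree. At a *decision node* the agent chooses a child. At a *chance node* $h$, a child $h'$ is drawn with probability $p(h'|h)$. A trajectory $\tau$ is a path from the root to a leaf. It carries a finitely supported probability distribution $\omega_\tau$ on $\mathcal Z$, and its return is
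$$r(\tau)=\sum_z\omega_\tau(z)r(z).$$
A finite-horizon Markov decision process with finite branching has this form. Its nodes are histories, and $\omega_\tau$ gives $(s_t,a_t)$ a mass proportional to the discount $\gamma^t$. Terminal rewards and rewards on whole trajectories are also covered. No bound is placed on the size of the tree.

Let $\Pi_x$ be the set of trajectory laws produced by randomized decisions in $x$. Write $\nu(g)$ for the mean of a function $g$ under $\nu$, and $\nu(h)$ for the probability of visiting a node $h$. A law $\nu$ belongs to $\Pi_x$ exactly when $\nu(h')=p(h'|h)\nu(h)$ on every edge leaving a chance node. Thus $\Pi_x$ is compact and convex.

Environments are drawn from an unknown distribution $\mathcal D$, which we take to be countably supported to avoid questions of measurability. They may differ in both initial state and dynamics. A policy $\pi$ assigns a law $\pi_x\in\Pi_x$ to every $x$, and its value is $J(\pi,r)=\mathbb E_{x\sim\mathcal D}\,\pi_x(r)$.

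The demonstration consists of $M$ independent pairs $(x,\tau)$ with $x\sim\mathcal D$ and $\tau\sim\pi^E_x$. The learner sees the full description of each environment, including the one in which it acts, and never observes rewards. Define the risk of a policy and the suboptimality of the expert by
$$\epsilon(\pi,r)=J(\pi^E,r)-J(\pi,r),\qquad \Delta(r)=\max_\pi J(\pi,r)-J(\pi^E,r).$$

**Problem 1.** Given a demonstration and a finite or countable family of nonempty reward classes $\mathcal F_1,\mathcal F_2,\dots$, find a policy whose risk is nearly as small as if the best class were known.

### B. Optimality Gap of a Trajectory

Let $V_r$ be the optimal value function. It equals the return at a leaf, the maximum over children at a decision node, and the mean over children at a chance node. Write $V_r(x)$ for its value at the root. With $h'$ denoting the successor of $h$ on $\tau$, put
$$G_r(\tau)=\sum_{\text{decision }h\in\tau}\big(V_r(h)-V_r(h')\big)\ge0 .$$
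Telescoping gives
$$r(\tau)+G_r(\tau)=V_r(x)+\sum_{\text{chance }h\in\tau}\big(V_r(h')-V_r(h)\big).\tag{1}$$
The last sum has mean zero under every policy, so
$$\nu(G_r)=V_r(x)-\nu(r)\qquad\text{for all }\nu\in\Pi_x.\tag{2}$$

### C. Complexity of a Reward Class

**Definition 1.** Points $z_1,\dots,z_d$ are *$\alpha$-shattered* by $\mathcal F$ if there are levels $s_1,\dots,s_d$ such that, for each $\sigma\in\{\pm1\}^d$, some $r\in\mathcal F$ satisfies $\sigma_i(r(z_i)-s_i)\ge\alpha$ for all $i$. The supremum of such $d$ is $\mathrm{fat}_\alpha(\mathcal F)$. We set
$$\psi_M(\mathcal F)=\sup_{\alpha>0}\alpha\,\frac{\min\{\mathrm{fat}_\alpha(\mathcal F),M\}}{M},\qquad 
\varphi_M(\mathcal F)=\sup_{\alpha>0}\alpha\sqrt{\frac{\min\{\mathrm{fat}_\alpha(\mathcal F),M\}}{M}} .$$
With independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is
$$\mathfrak R_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{r\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ir(z_i).$$

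An *$\alpha$-partition* of $\mathcal F$ for a list of trajectories is a partition in which any two rewards of one cell have returns within $\alpha$ on every listed trajectory. Let $H_n(\mathcal F,\alpha)$ be the logarithm of the least number of cells that suffices for every list of $n$ trajectories. The next lemma is a consequence of classical covering theorems [16], [17].

**Lemma 1.** For $n\ge2$ and $1/(2n)\le\alpha\le1$,
$$H_n(\mathcal F,\alpha)\le C\min\{\mathrm{fat}_{c\alpha}(\mathcal F),n\}\log^3n .$$

The proof is given in Appendix A.

## III. SRM Schemes for IRL with Arbitrary Reward Classes

Set $m=\lfloor(M+1)/3\rfloor$ and $N=3m$.

### A. Comparing Two Policies

The fast rate rests on the following inequality. Its square-root term is a product of three small quantities: the distance between two rewards, the divergence between two policies, and the suboptimality of these policies.

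**Lemma 2.** Let $P,Q\in\Pi_x$ with $\mathrm{KL}(P\|Q)<\infty$, let $r,r'$ be rewards, and let $\alpha>0$. Put $g(\tau)=(|r(\tau)-r'(\tau)|-\alpha)_+$. Then
$$(P-Q)(r-r')\le(P+Q)(g)+\sqrt{10\,\alpha\,\mathrm{KL}(P\|Q)\;(P+Q)(G_r+G_{r'}+g)} .$$

The proof is given in Appendix B. Bounding a difference of returns by the Hellinger distance and the variance of summed advantages is an idea of [10]. Lemma 2 additionally bounds that variance by the product of the scale $\alpha$ and the suboptimality. This allows it to be chained across scales.

### B. SRM Scheme with Fast Rates

Define the penalty of class $j$ as
$$\kappa_j=\psi_M(\mathcal F_j)\log^5M+\frac{\log M\,\log(jM)}{M}.\tag{3}$$

Fix environments $x_1,\dots,x_N$. A *leave-one-out rule* $f=(f_1,\dots,f_N)$ consists of maps $f_i$ from the trajectories $\tau_{-i}=(\tau_l)_{l\ne i}$ in the other environments to $\Pi_{x_i}$. These rules form a compact convex set of finite dimension.

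A *hypothesis* is a tuple $\theta=(j,r,\pi_1,\dots,\pi_N)$ with $r\in\mathcal F_j$ and $\pi_i\in\Pi_{x_i}$. Taking $\tau_l\sim\pi_l$ independently, put
$$L(f,\theta)=\frac1N\sum_{i=1}^N\Big(\pi_i(r)-\mathbb E\,[f_i(\tau_{-i})(r)]\Big),\qquad \Delta_\theta=\frac1N\sum_{i=1}^N\pi_i(G_r).$$

**Problem 2 (SRM-IRL).** For a sufficiently large absolute constant $C_0$, find
$$f^{SRM}\in\arg\min_f\ \sup_\theta\Big\{L(f,\theta)-C_0\big(\kappa_j+\sqrt{\kappa_j\Delta_\theta}\big)\Big\}.\tag{4}$$

The objective is lower semicontinuous, so a minimizer exists. We fix one for every tuple of environments.

**Algorithm 1** (policy $\hat\pi^{SRM}$ in a new environment $x$).

1. Insert $x$ at a uniformly random position $i$ among the environments of the first $N-1$ demonstrations.
2. Solve (4) for the resulting tuple.
3. Act according to $f_i^{SRM}(\tau_{-i})$, where $\tau_{-i}$ are the demonstrated trajectories.

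**Theorem 1.** The following bounds hold for every $\mathcal D$ and every expert $\pi^E$.

*(i) SRM learning bound.* For every $j$ and $r\in\mathcal F_j$,
$$\mathbb E\,\epsilon(\hat\pi^{SRM},r)\le C_0\Big(\kappa_j+\sqrt{\kappa_j\Delta(r)}\Big).$$

*(ii) Oracle inequality.* If the expert is optimal for a reward $r^*$, which need not belong to any of the classes, then
$$\mathbb E\,\epsilon(\hat\pi^{SRM},r^*)\le\inf_j\Big\{3\inf_{r\in\mathcal F_j}\|r-r^*\|_\infty+C\kappa_j\Big\}.$$

The proof is given in Appendix C, and its idea is as follows. By duality, we may place a prior on $\theta$ and imitate the posterior mean of the expert. If the learner were also told the true returns of the first $m$ trajectories, this imitation would be nearly lossless. We remove this hint one scale at a time. The hint at scale $\alpha$ carries at most $H_N(\mathcal F_j,\alpha)$ nats of information, so it changes an average prediction only slightly. Lemma 2 converts this change into a loss of return. The argument covers rewards only on the expert's trajectories, and never covers policies or value functions.

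### C. SRM Scheme with a Uniform Guarantee

If no optimality is assumed, the classical goal is to match the expert under all candidate rewards at once [2], [3]. Let $\hat\mu(r)$ be the mean return of the first $m$ trajectories, and put
$$b_j=2\mathfrak R_m(\mathcal F_j)+\sqrt{\frac{\log(j(j+1))}{2m}} .$$

**Problem 3 (Uniform SRM-IRL).** For an $m$-tuple $U$ of environments, find $\nu^U\in\prod_i\Pi_{U_i}$ minimizing
$$\sup_j\sup_{r\in\mathcal F_j}\Big\{\hat\mu(r)-\frac1m\sum_{i=1}^m\nu_i(r)-2b_j\Big\}.\tag{5}$$

Ties are broken by a fixed rule that depends only on $U$ and $\hat\mu$.

**Algorithm 2** (policy $\hat\pi^{unif}$ in a new environment $x$).

1. Draw $m-1$ of the demonstrations numbered $m+1,\dots,3m-1$, in random order and without replacement.
2. Insert $x$ at a uniformly random position $i$ among their environments, obtaining a tuple $U$.
3. Act according to $\nu_i^U$.

**Theorem 2.** For every $\mathcal D$, $\pi^E$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $j$ and all $r\in\mathcal F_j$ satisfy
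$$\epsilon(\hat\pi^{unif},r)\le8\,\mathfrak R_m(\mathcal F_j)+\sqrt{\frac{8\log(j(j+1))}{m}}+4\sqrt{\frac{\log(2/\delta)}{m}} .$$

The proof is given in Appendix D. Objective (5) is a penalized form of the game in [3]. Including the new environment in the game and averaging over subsamples removes any need for a policy class. A different aggregation of leave-one-out predictors is used in [18] to obtain high-probability bounds in supervised learning.

### D. Candidate Function Models

Theorem 1 applies as soon as a fat-shattering bound is available. All classes below are restricted to values in $[0,1]$.

- **Weighted sums of features.** A span of $s$ features has $\psi_M\le s/M$. List the subsets of $q$ candidate features by increasing size. The risk for an optimal expert whose reward uses $s$ unknown features is then $O(s\log(q+1)/M)$, up to powers of $\log M$.
- **Simplex weights**, as in [1], on $q\ge2$ features with values in $[0,1]$. If $k$ points are $\alpha$-shattered, then $k\le q$ and $\alpha\le\mathfrak R_k\le\sqrt{2\log q/k}$ by Massart's lemma [19]. Hence $\psi_M\le\sqrt{2\min\{q,M\}\log q}\,/M$. The penalty in [1] scales as $q/\sqrt M$.
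- **Gaussian kernels.** A ball of a Gaussian reproducing kernel Hilbert space on $[0,1]^n$ has entropy polylogarithmic in $1/\alpha$ [20]. Hence $\psi_M=O(1/M)$ for fixed dimension, radius and bandwidth.
- **Smooth rewards.** A Hölder ball of order $s$ on $[0,1]^n$ has $\mathrm{fat}_\alpha\asymp\alpha^{-n/s}$ for small $\alpha$. Hence $\psi_M\asymp M^{-\min\{1,s/n\}}$.
- **Goal regions.** Indicators of a family of VC dimension $d$ have $\psi_M=\min\{d,M\}/(2M)$. Such a class need not have a finite sup-norm cover or be learnable online.

## IV. Minimax Optimality

For a single class, define
$$\mathcal E^{opt}_M(\mathcal F)=\inf_{\hat\pi}\sup_{\substack{\mathcal D,\ \pi^E,\ r\in\mathcal F\\ \Delta(r)=0}}\mathbb E\,\epsilon(\hat\pi,r),\qquad
\mathcal E^{unif}_M(\mathcal F)=\inf_{\hat\pi}\sup_{\mathcal D,\ \pi^E}\mathbb E\sup_{r\in\mathcal F}\epsilon(\hat\pi,r),$$
where the infima range over all learners.

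**Theorem 3.** Every nonempty class $\mathcal F\subseteq[0,1]^{\mathcal Z}$ satisfies
$$\frac1{12}\Big(\psi_M(\mathcal F)-\frac1M\Big)\le\mathcal E^{opt}_M(\mathcal F)\le C\Big(\psi_M(\mathcal F)+\frac1M\Big)\log^5M,$$
$$\frac19\Big(\varphi_M(\mathcal F)-\frac1{\sqrt M}\Big)\le\mathcal E^{unif}_M(\mathcal F)\le C\Big(\varphi_M(\mathcal F)+\frac1{\sqrt M}\Big)\log^{5/2}M .$$
Each risk tends to zero if and only if $\mathrm{fat}_\alpha(\mathcal F)<\infty$ for all $\alpha>0$.

The proof is given in Appendix E. The lower bounds use environments with a single decision. Long horizons and large action sets therefore increase the worst-case risk by at most logarithmic factors, apart from the additive terms shown.

**Remark 1.** Theorem 3 takes the worst case over environments. A fixed family of environments can be easier. In that setting, [11] rules out a general characterization by dimensions with finite witnesses.

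Both of our schemes return a policy. The usual alternative is to select one reward from the class and optimize it. The next result adapts the example of Daniely and Shalev-Shwartz [21] to show that this can fail.

**Proposition 1.** For every $M$, there is a class with $\mathrm{fat}_\alpha(\mathcal F)\le1$ for all $\alpha$ and the following property. Every learner that selects some $\hat r\in\mathcal F$ from the demonstration and acts optimally for it has expected risk at least $1/6$ for some $\mathcal D$, some $r\in\mathcal F$ and an expert optimal for $r$.

The proof is given in Appendix F. On the same class, Algorithm 1 has risk $O(\log^5M/M)$.

## V. Conclusion

We have determined the statistical cost of an arbitrary reward model in IRL, up to logarithmic factors. It is $\psi_M$ for an optimal expert, and it is the Rademacher complexity when an arbitrary expert must be matched under all rewards. SRM attains both rates without knowing the right model.

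The results are statistical and assume that the dynamics of each environment are known. Problem 2 is convex but generally of exponential size, and its guarantee holds in expectation. Efficient versions for structured classes and the exact logarithmic factors remain open.

## Appendix A. Proof of Lemma 1

We use two published bounds for classes $\mathcal G$ with values in $[0,1]$ and scales $0<\beta<1$.

- By [17, Theorem 1], for every probability measure $\mu$, the covering number of $\mathcal G$ in $L_2(\mu)$ at radius $\beta$ is at most $(2/\beta)^{C\,\mathrm{fat}_{c\beta}(\mathcal G)}$.
- By [16, Lemma 3.5], on a domain of $n$ points with $k=\mathrm{fat}_{\beta/4}(\mathcal G)\ge1$, the logarithm of the sup-norm covering number at radius $\beta$ is at most $Ck\log^2(2n/\beta)$. If $k=0$, one ball suffices.

Fix $n$ trajectories. Suppose that the returns of $\mathcal F$ shatter $k\ge1$ of them, say $\tau_1,\dots,\tau_k$, at scale $\beta=\alpha/8$. The Varshamov–Gilbert bound gives at least $e^{k/8}$ sign patterns at pairwise Hamming distance at least $k/4$. With $\mu=\frac1k\sum_i\omega_{\tau_i}$, rewards realizing two distinct such patterns satisfy
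$$\|r-r'\|_{L_2(\mu)}\ge\|r-r'\|_{L_1(\mu)}\ge\frac1k\sum_i|r(\tau_i)-r'(\tau_i)|\ge\frac\beta2 .$$
The first bound, at radius $\beta/5$, now gives $k\le C\,\mathrm{fat}_{c\alpha}(\mathcal F)\log n$. Also $k\le n$. The second bound, applied to the returns at radius $\alpha/2$, yields the required partition. ∎

## Appendix B. Proof of Lemma 2

Let $\nu=(P+Q)/2\in\Pi_x$, and work in $L_2(\nu)$. For an internal node $h$, let $S_h$ be the space of mean-zero functions that vanish on trajectories avoiding $h$ and otherwise depend only on the child of $h$ taken. These spaces and the constants form an orthogonal decomposition of $L_2(\nu)$. The component of a function $v$ in $S_h$ is
$$\mathbf 1\{h\in\tau\}\big(\mathbb E_\nu[v\mid h']-\mathbb E_\nu[v\mid h]\big).$$
Let $A$ be the orthogonal projection onto the sum of the spaces $S_h$ over decision nodes.

The function $\rho=(P-Q)/\nu$ has mean zero. Its conditional mean $(P(h)-Q(h))/\nu(h)$ does not change along edges leaving chance nodes. Hence $A\rho=\rho$. Moreover,
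$$\|\rho\|^2=2\sum_\tau\frac{(P-Q)^2}{P+Q}\le4\sum_\tau(\sqrt P-\sqrt Q)^2\le4\,\mathrm{KL}(P\|Q).$$

Let $u$ be the difference of returns $r-r'$, clipped to $[-\alpha,\alpha]$, so that $|r-r'-u|=g$. By (1), $Ar=-AG_r$ and $Ar'=-AG_{r'}$. Thus $Au=Av$ for
$$v=G_{r'}-G_r-(r-r'-u),\qquad |v|\le G_r+G_{r'}+g .$$

We claim that
$$\|Au\|^2\le5\alpha\,\nu(|v|).\tag{6}$$
Add the decision components of $u$ along the trajectory, and stop as soon as the partial sum exceeds $2\alpha$ in absolute value. Call the result $Z$. Each component is bounded by $2\alpha$, so $|Z|\le4\alpha$. Whether the component at $h$ is included depends only on $h$. Therefore $Z$ is the sum of a subset of the orthogonal components of $Au$, and
$$\|Z\|^2=\langle Z,Au\rangle=\langle Z,v\rangle\le4\alpha\,\nu(|v|).$$

The remainder $Au-Z$ vanishes unless $|Z|>2\alpha$. Conditionally on a node where the sum stops, its second moment is at most the conditional variance of $u$, which is at most $\alpha^2$. Hence
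$$\|Au-Z\|^2\le\alpha^2\nu(|Z|>2\alpha)\le\|Z\|^2/4 .$$
Adding the last two bounds proves (6). Finally,
$$(P-Q)(u)=\langle\rho,Au\rangle\le\sqrt{20\,\alpha\,\mathrm{KL}(P\|Q)\,\nu(|v|)},$$
and $(P-Q)(r-r'-u)\le(P+Q)(g)$. ∎

## Appendix C. Proof of Theorem 1

Fix $x_1,\dots,x_N$. Steps 1–4 show that, for every finitely supported prior on $\theta$, some rule $f$ satisfies
$$\mathbb E\,L(f,\theta)\le C_0\,\mathbb E\big[\kappa_j+\sqrt{\kappa_j\Delta_\theta}\big].\tag{7}$$
Step 5 deduces the theorem.

**Step 1: The Bayesian rule and the hints.** Draw $\theta$ from the prior, and then draw $\tau_i\sim\pi_i$ independently. Independently of these, draw a uniform permutation $\iota$ of $\{1,\dots,N\}$ and a uniform $t\in\{m,\dots,2m-1\}$. Put
$$Y_s=(\iota_l,\tau_{\iota_l})_{l\le s},\qquad I=\iota_{t+1},\qquad O=(t,Y_t,I),\qquad P_{-1}=\mathbb E[\pi_I\mid O].$$
By convexity, $P_{-1}\in\Pi_{x_I}$. On observations of probability zero, choose it arbitrarily in $\Pi_{x_I}$. Let $f_i(\tau_{-i})$ be the average of $P_{-1}$ over the pairs $(t,\iota)$ with $I=i$. This is a leave-one-out rule, and
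$$\mathbb E\,L(f,\theta)=\mathbb E[\pi_I(r)-P_{-1}(r)].$$

Call $\lambda=(j,\lceil N\Delta_\theta\rceil)$ the *type* of $\theta$. Put $p_\lambda=1/(j(j+1)(N+1))$, so that $\sum_\lambda p_\lambda\le1$. Types with prior probability below $p_\lambda/N$ contribute at most $1/N$ to the last expectation.

Fix any other type $\lambda$. Until the end of Step 4, all expectations and laws are conditional on this type, while $P_{-1}$ keeps its definition under the full prior. Set
$$K=\lceil\log_2N\rceil,\qquad\alpha_k=2^{-k},\qquad\eta_0=\log(N/p_\lambda),\qquad\eta_k=H_N(\mathcal F_j,\alpha_k)\quad(1\le k\le K).$$
Since $N$ and $M$ agree up to a constant factor, Lemma 1 and (3) give
$$\frac{K+1}{m}\sum_{k=0}^K\alpha_k(\eta_k+1)\le C\kappa_j.\tag{8}$$

For each value of $Y_m$ and each $1\le k\le K$, fix an $\alpha_k$-partition of $\mathcal F_j$ for the trajectories in $Y_m$, with at most $e^{\eta_k}$ cells. Let $W_k$ list the cells containing $r$ in the first $k$ partitions, with $W_0$ empty. Define
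$$P_k=\mathbb E[\pi_I\mid O,W_k]\in\Pi_{x_I},\qquad0\le k\le K.$$
The hint $W_k$ is a function of $(\theta,Y_m)$, and $\tau_I$ has law $\pi_I$ given $(\theta,O)$. Thus $P_k$ is the conditional law of $\tau_I$ given $(O,W_k)$.

**Step 2: Information in a hint.** We have
$$\mathbb E\,\mathrm{KL}(P_k\|P_{k-1})\le\eta_k/m\qquad(0\le k\le K).\tag{9}$$
For $k\ge1$, the chain rule for mutual information shows that $m$ times the left side is
$$\sum_{s=m}^{2m-1}\mathrm{MI}\big(W_k;\tau_{\iota_{s+1}}\mid Y_s,\iota_{s+1},W_{k-1}\big)\le\mathrm{MI}(W_k;Y_{2m}\mid Y_m,W_{k-1})\le\eta_k .$$
For $k=0$, the chain rule bounds $m$ times the left side by the divergence of the law of $Y_{2m}$ given the type from its law under the full prior. Their likelihood ratio is at most $N/p_\lambda$, so this divergence is at most $\eta_0$.

**Step 3: Rewards with the same hint are close on new trajectories.** Let $\mathcal U_k$ be the set of differences of two members of $\mathcal F_j$ whose returns are within $\alpha_k$ on every trajectory in $Y_m$. Then $\mathcal U_k\subseteq\mathcal U_l$ for $l\le k$. For $1\le l\le K$, put
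$$B_l=\max_{u\in\mathcal U_l}\#\{i\le N:|u(\tau_i)|>5\alpha_l\}.$$

Condition on $\theta,\tau_1,\dots,\tau_N$. Take an $\alpha_l$-partition for all $N$ trajectories with at most $e^{\eta_l}$ cells, and fix a representative of each cell. For $u\in\mathcal U_l$, let $\tilde u$ be the difference of the two corresponding representatives. The set $\{i:|\tilde u(\tau_i)|>3\alpha_l\}$ contains $\{i:|u(\tau_i)|>5\alpha_l\}$ and avoids $\iota_1,\dots,\iota_m$.

Pairs of representatives define at most $e^{2\eta_l}$ such sets, independently of $\iota$. A fixed set of size at least $b$ avoids $\iota_1,\dots,\iota_m$ with probability at most $(2/3)^b\le e^{-b/3}$. Hence
$$\mathbb E B_l\le\int_0^\infty\min\{1,e^{2\eta_l-b/3}\}\,db=6\eta_l+3 .$$

For $|u|\le1$, we have $(|u|-5\alpha_k)_+\le\sum_{l=1}^k5\alpha_l\mathbf 1\{|u|>5\alpha_l\}$. Let $T$ be the set of indices absent from $Y_t$, so that $|T|\ge m$. It follows that
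$$\mathbb E\sup_{u\in\mathcal U_k}\frac1{|T|}\sum_{i\in T}(|u(\tau_i)|-5\alpha_k)_+\le\zeta:=\frac5m\sum_{l=1}^K\alpha_l(6\eta_l+3).\tag{10}$$

The sets $\mathcal U_k$ and $T$ are determined by $(t,Y_t)$. By Jensen's inequality, (10) remains true if the $i$th summand is replaced by its mean under $\mathbb E[\pi_i\mid t,Y_t,X]$, where $X$ is $\theta$ or any one of the hints $W_l$.

Now draw $r'$ from the conditional law of $r$ given $(t,Y_t,W_k)$, using fresh randomness. Then $r-r'\in\mathcal U_k$. Given $(\theta,r',t,Y_t)$, the index $I$ is uniform on $T$. In particular, conditioning on $I$ does not change the posterior of $\theta$. The averaged form of (10) therefore gives
$$\mathbb E\,Q\big((|r-r'|-5\alpha_k)_+\big)\le\zeta\qquad\text{for }Q\in\{P_0,\dots,P_K,\pi_I\}.\tag{11}$$

Given $(O,W_k)$, the reward $r'$ has the same law as $r$ and is independent of $\theta$. Each $Q\in\{P_k,\dots,P_K,\pi_I\}$ is a function of $(\theta,O)$ with conditional mean $P_k$. For these $Q$,
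$$\mathbb E\,Q(r')=\mathbb E\,P_k(r),\qquad\mathbb E\,Q(G_{r'})=\mathbb E\,P_k(G_r).\tag{12}$$

**Step 4: Removing the hints.** Put
$$R_k=\mathbb E[\pi_I(r)-P_k(r)],\qquad R=\max\{0,R_{-1},\dots,R_K\},\qquad\bar\Delta=\mathbb E\,\Delta_\theta=\mathbb E\,\pi_I(G_r).$$
By (2), $\mathbb E\,P_k(G_r)=\bar\Delta+R_k\le\bar\Delta+R$ for $-1\le k\le K$. At the finest scale, (11) and (12) give
$$R_K=\mathbb E\,\pi_I(r-r')\le5\alpha_K+\zeta .$$

For $0\le k<K$, take the reward $r'$ drawn at level $k$. By (12),
$$R_k-R_{k+1}=\mathbb E\,(P_{k+1}-P_k)(r-r').$$
Apply Lemma 2 with $\alpha=5\alpha_k=10\alpha_{k+1}$. The Cauchy–Schwarz inequality, together with (9), (11) and (12), yields
$$R_k-R_{k+1}\le2\zeta+10\sqrt{\frac{\alpha_{k+1}\eta_{k+1}}m\,(4\bar\Delta+4R+2\zeta)} .\tag{13}$$
This also holds for $k=-1$. There we apply Lemma 2 with $r'=0$ and $\alpha=10$, so that $G_{r'}=g=0$.

Sum (13) from any starting index up to $K-1$. The Cauchy–Schwarz inequality and (8) give
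$$R\le\frac5N+(2K+3)\zeta+C\sqrt{\kappa_j(\bar\Delta+R+\zeta)}\le C\kappa_j+C\sqrt{\kappa_j\bar\Delta}+\frac R2 .$$
Every $\theta$ of type $\lambda$ has $\bar\Delta\le\Delta_\theta+1/N$, and $1/N\le C\kappa_j$. Hence
$$R_{-1}\le C\big(\kappa_j+\sqrt{\kappa_j\Delta_\theta}\big)$$
for every such $\theta$. Average over the types and absorb the discarded $1/N$. This proves (7) with an absolute constant $C_0$.

**Step 5: Duality and generalization.** The function $L(f,\theta)$ is affine and continuous in $f$. By (7) and the minimax theorem, every finite set of hypotheses admits one rule satisfying
$$L(f,\theta)\le C_0\big(\kappa_j+\sqrt{\kappa_j\Delta_\theta}\big)\tag{14}$$
on that set. Since the set of rules is compact, some rule satisfies (14) for all $\theta$. Therefore $f^{SRM}$ does too.

In Algorithm 1 with a fresh $x\sim\mathcal D$, the tuple of environments has law $\mathcal D^N$ and is independent of the position $i$. Taking $\theta=(j,r,\pi^E_{x_1},\dots,\pi^E_{x_N})$, we obtain
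$$\mathbb E\,\epsilon(\hat\pi^{SRM},r)=\mathbb E\,L(f^{SRM},\theta),\qquad\mathbb E\,\Delta_\theta=\Delta(r).$$
Now (14) and Jensen's inequality prove (i).

For (ii), take $r\in\mathcal F_j$ and put $a=\|r-r^*\|_\infty$. Then $\Delta(r)\le2a$, and $\epsilon(\pi,r^*)\le\epsilon(\pi,r)+2a$ for every $\pi$. Apply (i) and the inequality $C_0\sqrt{2a\kappa_j}\le a+C_0^2\kappa_j/2$. ∎

## Appendix D. Proof of Theorem 2

For a real function $a$ on rewards, write
$$\Gamma(a)=\sup_j\sup_{r\in\mathcal F_j}(a(r)-b_j)_+ .$$
Let $\nu_1,\dots,\nu_m$ be i.i.d. random trajectory laws, possibly point masses, and let $a(r)=\pm\big(\frac1m\sum_i\nu_i(r)-\mathbb E\,\nu_1(r)\big)$ for a fixed choice of sign. Each $\nu_i(r)$ is an average of values $r(z)$. Symmetrization and Jensen's inequality thus give $\mathbb E\sup_{r\in\mathcal F_j}a(r)\le2\mathfrak R_m(\mathcal F_j)$. By McDiarmid's inequality and a union bound, for $s\ge0$,
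$$\Pr(\Gamma(a)>s)\le\sum_j\frac{e^{-2ms^2}}{j(j+1)}\le e^{-2ms^2}.$$
Integrating this tail gives
$$\mathbb E\,e^{m\Gamma(a)^2}\le2.\tag{15}$$

Let $X$ be the indexed list of the $2m-1$ environments available to Algorithm 2. A *template* $S$ is an ordered list of $m$ slots, one empty and the others holding members of $X$ with distinct indices. It defines a policy $\pi^S$: put $x$ in the empty slot, solve (5), and play the coordinate of that slot. Then $\hat\pi^{unif}=\operatorname{avg}_S\pi^S$.

Exactly $m$ members of $X$ are not used by $S$. Put
$$\hat J_S(r)=\frac1m\sum_{x\in X\setminus S}\pi^S_x(r).$$
Pairs $(S,x)$ with $x\in X\setminus S$ correspond bijectively to pairs $(U,i)$, where $U$ is an ordered $m$-tuple from $X$ with distinct indices and $i$ is a position. Hence
$$\operatorname{avg}_S\hat J_S(r)=\operatorname{avg}_U\frac1m\sum_i\nu^U_i(r).$$
Writing $J^E=J(\pi^E,\cdot)$, we obtain
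$$\epsilon(\hat\pi^{unif},r)=\big[J^E(r)-\hat\mu(r)\big]+\operatorname{avg}_U\Big[\hat\mu(r)-\frac1m\sum_i\nu_i^U(r)\Big]+\operatorname{avg}_S\big[\hat J_S(r)-J(\pi^S,r)\big].$$

The tuple $(\pi^E_{U_i})_i$ is feasible in (5), which bounds the middle term. For every $j$ and $r\in\mathcal F_j$, it follows that $\epsilon(\hat\pi^{unif},r)\le4b_j+4\xi$, where
$$4\xi=\Gamma(J^E-\hat\mu)+\Gamma(\hat\mu-J^E)+\operatorname{avg}_U\Gamma\Big(J^E-\frac1m\sum_i\pi^E_{U_i}\Big)+\operatorname{avg}_S\Gamma\big(\hat J_S-J(\pi^S,\cdot)\big).$$

Every term $\Gamma$ here satisfies (15). For those in the last average, condition on the first $m$ demonstrations and on the environments in $S$. Then $\pi^S$ is fixed, and $X\setminus S$ is an i.i.d. sample. Convexity gives $\mathbb E\,e^{m\xi^2}\le2$. By Markov's inequality, $\xi\le\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$. ∎

## Appendix E. Proof of Theorem 3

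**Upper bounds.** The first is Theorem 1(i) with a single class. For the second, integrating Theorem 2 gives $\mathcal E_M^{unif}\le8\mathfrak R_m+C/\sqrt M$. The case $m=1$ is trivial. For $m\ge2$, Dudley's entropy bound and Lemma 1 give
$$\mathfrak R_m\le\frac Cm+C\int_{1/m}^1\sqrt{\frac{H_m(\mathcal F,\alpha)}m}\,d\alpha\le\frac CM+C\varphi_M\log^{5/2}M .$$

**Environments for the lower bounds.** Both risks are nonnegative, and no point can be shattered at a scale above $1/2$. Fix $\alpha\le1/2$, and put $d=\min\{\mathrm{fat}_\alpha(\mathcal F),M\}$ and $k=\lfloor d/3\rfloor$. The estimates below are trivial for $k=0$, so assume $k\ge1$.

Split $3k$ shattered points into triples. Order each triple $(z^-,z,z^+)$ so that its levels satisfy $s^-\le s\le s^+$. The $i$th triple defines an environment $x_i$ with one decision and two branches. The first branch has return $r(z)$. The second leads to a chance node with returns $r(z^-)$ and $r(z^+)$, whose probabilities are chosen so that the mean level is $s$.

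Assign the sign $\sigma_i$ to $z$ and the sign $-\sigma_i$ to $z^-$ and $z^+$. Shattering gives, for every $\sigma\in\{\pm1\}^k$, a reward $r_\sigma\in\mathcal F$ such that
$$\sigma_i\cdot(\text{value of the first branch}-\text{value of the second branch})\ge2\alpha\quad\text{in every }x_i.\tag{16}$$

**Optimal expert.** Give each $x_i$ mass $1/(2M)$, and put the remaining mass on an environment without decisions. Draw $\sigma$ uniformly, and let the expert be optimal for $r_\sigma$.

With probability $(1-1/(2M))^M\ge1/2$, the environment $x_i$ is absent from the demonstration. In that case $\sigma_i$ is independent of the data, so the learner takes the worse branch of $x_i$ with probability $1/2$. By (16), the expected risk is at least
$$k\cdot\frac1{2M}\cdot\frac14\cdot2\alpha\ge\frac{\alpha(d-2)}{12M}\ge\frac1{12}\Big(\frac{\alpha d}M-\frac1M\Big).$$

**Arbitrary expert.** Let $\mathcal D$ be uniform on $x_1,\dots,x_k$, and put $\beta=\sqrt{k/(6M)}\le1/2$. For uniform $\sigma$, let the expert take the first branch of $x_i$ with probability $p_i=(1+\beta\sigma_i)/2$. Let $\hat p_i$ be the learner's corresponding probability. Choosing the reward in (16) with the signs of $p_i-\hat p_i$ gives
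$$\sup_{r\in\mathcal F}\epsilon(\hat\pi,r)\ge\frac{2\alpha}k\sum_i|p_i-\hat p_i| .$$

The laws of the data under two sign vectors that differ only at $i$ have divergence
$$\frac Mk\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3M\beta^2}k=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The two-point bound then gives $\mathbb E|p_i-\hat p_i|\ge\beta/4$. The expected uniform risk is therefore at least
$$\frac{\alpha\beta}2=\alpha\sqrt{\frac k{24M}}\ge\frac19\Big(\alpha\sqrt{\frac dM}-\frac1{\sqrt M}\Big).$$
Taking suprema over $\alpha$ proves both lower bounds.

**Learnability.** If $\mathrm{fat}_\alpha(\mathcal F)=\infty$ for some $\alpha$, then $\psi_M,\varphi_M\ge\alpha$, and neither risk tends to zero.

Suppose instead that all the dimensions are finite. Massart's lemma gives $\mathfrak R_m\le\alpha+\sqrt{2H_m(\mathcal F,\alpha)/m}$ for every $\alpha$, so $\mathfrak R_m\to0$ by Lemma 1. Since $\mathcal E^{opt}_M\le\mathcal E_M^{unif}\le8\mathfrak R_m+C/\sqrt M$, both risks tend to zero. ∎

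## Appendix F. Proof of Proposition 1

Put $n=2M$. The environments $x\in\{1,\dots,2n\}$ have one decision each. The actions are a symbol $*$ and all $n$-element subsets of $\{1,\dots,2n\}$, and $\mathcal Z$ is the set of environment-action pairs. For each such subset $S$, define
$$r_S(x,*)=\tfrac12,\qquad r_S(x,S')=\mathbf 1\{S'=S,\ x\in S\}.$$
Points with action $*$ cannot be shattered. If one reward equals $1$ at two other points, then every reward takes equal values at those two points. Thus $\mathrm{fat}_\alpha(\mathcal F)\le1$.

Draw $S$ uniformly, and let $\mathcal D$ be uniform on its complement. The optimal expert always plays $*$. Suppose the demonstration contains $v\le n/2$ distinct environments. Each $x$ then lies outside $S$ with posterior probability at least $(n-v)/(2n-v)\ge1/3$.

If the learner selects $r_{\hat S}$, it plays $\hat S$ at every $x\in\hat S$, and it loses $1/2$ whenever $x\in\hat S\setminus S$. Its expected risk is $\mathbb E|\hat S\setminus S|/(2n)\ge1/6$. ∎
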